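\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\Az}{(A_z)^{(\beta)}}
\newcommand{\Bz}{(B_z)^{(\beta)}}

\title{A short proof of the convergence rate of a splitting method for the
resolvent of the sum of maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Matsushita (arXiv:1809.04250) proved that an accelerated splitting method
computes the resolvent of the sum of two maximal monotone operators in a
Hilbert space with an error $O(1/k)$ after $k$ iterations. This paper gives a
short, self-contained proof of that theorem. We exhibit a vector whose norm
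does not increase along the iteration, and we verify this by expanding two
squares, one for each operator. The resulting bound is explicit, and it holds
for all starting points and every positive initial parameter.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$, and
let $z\in H$. We are concerned with the problem
\begin{equation}
\label{Sum}
\mbox{find}~u\in H~\mbox{such that}~z\in u+A(u)+B(u).
\end{equation}
By monotonicity there is at most one solution. When it exists, it is written
$J_{A+B}(z)$. Evaluating the proximal mapping of a sum of convex functions and
projecting onto an intersection of convex sets are typical instances. A
splitting method solves (\ref{Sum}) through the resolvents of $A$ and of $B$
alone.

Arag\'on Artacho and Campoy \cite{AC} rewrote (\ref{Sum}) as an inclusion for
two strongly monotone operators, and obtained strong convergence from the
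Douglas-Rachford method \cite{LM}; see \cite{DP,ACT} for extensions.
Matsushita \cite{M} combined this reformulation with the accelerated method of
Davis and Yin \cite{DY}, whose decreasing parameters are related to those of
\cite{CP,BCH}. His main result \cite[Theorem 4.1]{M} states that, whenever
(\ref{Sum}) is solvable, the iterates converge strongly to $J_{A+B}(z)$ at the
rate $O(1/k)$.

The proof in \cite{M} follows \cite[Proposition 3.1]{DY}. The monotonicity
inequalities of the two operators are added, the sum is rearranged by means of
three identities between consecutive iterates, and the three-point identity is
applied three times. The reference point is obtained from a fixed point of a
composition of reflections, and the decay of the parameters is obtained from
the Stolz-Ces\`aro theorem. The accelerated rate in \cite[Theorem 3]{CMR} is
deduced from \cite{DY}, and so rests on the same computation.

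Our aim is to prove the theorem without these steps. Firstly, we write the
reference point down directly from (\ref{Sum}). Secondly, we treat the two
operators separately. We use a vector $s_k$ which the iteration expresses in
two ways. Expanding the square of one expression gives an upper bound for
$\Vert s_k\Vert^2$, and expanding the square of the other shows that this bound
is at most $\Vert s_{k-1}\Vert^2$. This is the main point of the paper.
Finally, a one-line estimate of the parameters replaces the limit argument and
makes the rate explicit. The method, the reformulation and the quantity that
lies between $\Vert s_k\Vert^2$ and $\Vert s_{k-1}\Vert^2$ are all taken from
the works above; our contribution is the shorter argument.

Section 2 fixes the terminology, and section 3 verifies the properties of the
reformulation that we need. Section 4 states the method, compares our argument
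with earlier ones and proves the theorem. Section 5 specializes it to
optimization problems, and section 6 concludes.

\section{Basic definitions and preliminaries}

We write $\pair{\cdot}{\cdot}$ and $\Vert\cdot\Vert$ for the inner product and
the norm of $H$, and $I$ for the identity. Let $\mu\ge0$. An operator
$A\colon H\rightrightarrows H$ is {\it $\mu$-strongly monotone} if
\[
\pair{x-x'}{y-y'}\ge\mu\Vert x-x'\Vert^2\qquad(y\in A(x),~y'\in A(x')),
\]
and {\it monotone} if this holds with $\mu=0$. It is {\it maximal monotone} if
it is monotone and has no proper monotone extension.

If $A$ is maximal monotone and $c>0$, then by Minty's theorem \cite{Minty} each
$q\in H$ determines exactly one point $p=J_{cA}(q)$ with $q-p\in cA(p)$. The
mapping $J_{cA}$ is the {\it resolvent} of $cA$. This fact ensures that the
iterates are well defined, and the proof of the main theorem uses no other
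outside result.

\section{Some properties of $\Az$}

From now on $A$ and $B$ are maximal monotone, $\beta\in(0,1)$ and
$\mu:=(1-\beta)/\beta$. As in \cite{M}, we put
\[
\Az(x):=2(1-\beta)A\left(\frac{x}{\beta}+z\right)+\mu x
\]
and, for $r>0$ and $q\in H$,
\[
\Phi^A_r(q):=\beta J_{\frac{2r(1-\beta)}{\beta+r(1-\beta)}A}
\left(\frac{q}{\beta+r(1-\beta)}+z\right)-\beta z .
\]
We define $\Bz$ and $\Phi^B_r$ in the same way. The following facts are
essentially contained in \cite[Propositions 3.1 and 3.2]{AC} and
\cite[Proposition 3.2]{M}. Each is a substitution, which we carry out in full.

\begin{proposition}
\label{Basic}
The following assertions hold, and {\rm (i)} and {\rm (ii)} also hold for $B$.
\begin{itemize}
\item[{\rm (i)}] $\Az$ is $\mu$-strongly monotone.
\item[{\rm (ii)}] If $x=\Phi^A_r(q)$, then $(q-x)/r\in\Az(x)$.
\item[{\rm (iii)}] Let $z=u+a+b$ with $a\in A(u)$ and $b\in B(u)$, and put
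\begin{equation}
\label{vw}
v:=\beta(u-z),\qquad w:=(1-\beta)(a-b).
\end{equation}
Then $w\in\Az(v)$ and $-w\in\Bz(v)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The operator $x\mapsto 2(1-\beta)A(x/\beta+z)$ is monotone, and $\Az$ is
its sum with $\mu I$.

(ii) Let $d:=\beta+r(1-\beta)$. By the definition of the resolvent,
\[
\frac{q}{d}-\frac{x}{\beta}\in\frac{2r(1-\beta)}{d}\,
A\left(\frac{x}{\beta}+z\right).
\]
Multiply by $d/r$ and use $d/(\beta r)=1/r+\mu$.

(iii) We have $v/\beta+z=u$ and $\mu v=-(1-\beta)(a+b)$. Hence
$w=2(1-\beta)a+\mu v$ and $-w=2(1-\beta)b+\mu v$.
\end{proof}

\section{Convergence analysis}

Given $y_0,z_0\in H$ and $r_0>0$, the method of \cite{M} computes, for
$k=1,2,\dots$,
\begin{equation}
\label{Method}
\left\{
\begin{array}{l}
x_k=\Phi^A_{r_{k-1}}(z_{k-1}+r_{k-1}y_{k-1}),\\[2pt]
y_k=(z_{k-1}+r_{k-1}y_{k-1}-x_k)/r_{k-1},\\[2pt]
z_k=\Phi^B_{r_k}(x_k-r_ky_k),
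\end{array}
\right.
\end{equation}
where
\begin{equation}
\label{Step}
r_k=r_{k-1}/\sqrt{1+2\mu r_{k-1}}.
\end{equation}
In \cite{M} it is assumed that $r_0<2\mu$, and $y_0=(z_0-x_0)/r_0$ for a
point $x_0$ computed from $z_0$. We need neither restriction.

\subsection{Connections to other existing methods}

By Proposition \ref{Basic} (i) and (ii), $\Phi^A_r$ and $\Phi^B_r$ are the
resolvents of $r\Az$ and $r\Bz$. Thus (\ref{Method}) is the accelerated method
of \cite{DY} for these two operators, with the third operator equal to zero.
The middle term of (\ref{Key}) below is the Lyapunov function used in
\cite{DY,M}.

If $r_k$ were a constant $r$, then $\{z_k+ry_k\}$ would be a Douglas-Rachford
sequence, and its distance from the fixed point $v+rw$ would be nonincreasing
\cite{LM}. Our vector $s_k$ is this classical error divided by the current
parameter. The monotone behavior of the distance from the pair $(x_k,y_k)$ to
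$(v,w)$ is also known for constant parameters \cite{BM,S}. A version for
varying parameters appears in the proof of \cite[Theorem 3.1]{LT}, where it is
again obtained by combining the two monotonicity inequalities with identities
between consecutive iterates.

We show that under (\ref{Step}) these two measures of the error interlace.
Each of the two inequalities involves only one operator, and its proof contains
no inner product between iterates with different indices. This is why the
rearrangements of the earlier proofs are not needed.

\subsection{Convergence of (\ref{Method})}

Suppose that (\ref{Sum}) has the solution $u$. Choose $a\in A(u)$ and
$b\in B(u)$ with $z=u+a+b$, define $v$ and $w$ by (\ref{vw}), and put
\[
\bar x_k:=x_k-v,\qquad \bar y_k:=y_k-w,\qquad \bar z_k:=z_k-v,\qquad
s_k:=\frac{\bar z_k}{r_k}+\bar y_k .
\]

\begin{proposition}
\label{Interlace}
For every $k\ge1$,
\begin{equation}
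\label{Key}
\Vert s_k\Vert^2\le\frac{\Vert\bar x_k\Vert^2}{r_k^2}+\Vert\bar y_k\Vert^2
\le\Vert s_{k-1}\Vert^2 .
\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{Basic} (ii), $y_k\in\Az(x_k)$ and
$(x_k-z_k)/r_k-y_k\in\Bz(z_k)$. Comparing these with $w\in\Az(v)$ and
$-w\in\Bz(v)$, we get from Proposition \ref{Basic} (i)
\begin{equation}
\label{Mono}
\pair{\bar x_k}{\bar y_k}\ge\mu\Vert\bar x_k\Vert^2,\qquad
r_k\pair{\bar z_k}{\bar y_k}\le\pair{\bar z_k}{\bar x_k}-\Vert\bar z_k\Vert^2 .
\end{equation}
Expanding $\Vert s_k\Vert^2$ and using the second inequality, we have
\[
\Vert s_k\Vert^2
\le\frac{2\pair{\bar z_k}{\bar x_k}-\Vert\bar z_k\Vert^2}{r_k^2}
+\Vert\bar y_k\Vert^2
\le\frac{\Vert\bar x_k\Vert^2}{r_k^2}+\Vert\bar y_k\Vert^2 .
\]
The second line of (\ref{Method}) says that
$s_{k-1}=\bar x_k/r_{k-1}+\bar y_k$. Expanding its square and using the first
inequality and (\ref{Step}), we have
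\[
\Vert s_{k-1}\Vert^2
\ge\frac{1+2\mu r_{k-1}}{r_{k-1}^2}\Vert\bar x_k\Vert^2+\Vert\bar y_k\Vert^2
=\frac{\Vert\bar x_k\Vert^2}{r_k^2}+\Vert\bar y_k\Vert^2 .\qedhere
\]
\end{proof}

We now obtain \cite[Theorem 4.1]{M}, with an explicit constant.

\begin{theorem}
\label{Main}
Let $A$ and $B$ be maximal monotone operators such that {\rm (\ref{Sum})} has a
solution. Let $\beta\in(0,1)$, $r_0>0$ and $y_0,z_0\in H$, and let $\{x_k\}$ be
generated by {\rm (\ref{Method})} and {\rm (\ref{Step})}. Then, for every
$k\ge1$,
\begin{equation}
\label{Rate}
\left\Vert\frac{x_k}{\beta}+z-J_{A+B}(z)\right\Vert
\le\frac{2+\mu r_0}{2(1-\beta)}\cdot\frac{\Vert s_0\Vert}{k},
\end{equation}
where $s_0=(z_0-v)/r_0+y_0-w$. In particular, $\{x_k/\beta+z\}$ converges
strongly to $J_{A+B}(z)$, and
$\Vert x_{k+1}/\beta+z-J_{A+B}(z)\Vert=O(1/k)$.
\end{theorem}
\begin{proof}
By (\ref{Key}), $\Vert\bar x_k\Vert/r_k\le\Vert s_{k-1}\Vert\le\Vert s_0\Vert$.
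For $j\ge0$ we have $r_j\le r_0$, and hence
\[
\frac{1}{r_{j+1}}-\frac{1}{r_j}=\frac{2\mu}{1+\sqrt{1+2\mu r_j}}
\ge\frac{2\mu}{2+\mu r_0}.
\]
Summing over $j<k$ gives $r_k\le(2+\mu r_0)/(2\mu k)$. Since
$x_k/\beta+z-u=\bar x_k/\beta$ and $\beta\mu=1-\beta$, (\ref{Rate}) follows.
\end{proof}

\begin{remark}
Bounding the increments of $1/r_k$ from below is a familiar device for the
parameters of accelerated gradient methods; compare \cite[Lemma 4.3]{BT}.
\end{remark}

\begin{remark}
The bound {\rm (\ref{Rate})} also holds with $z_k$ in place of $x_k$. Indeed,
the second inequality in {\rm (\ref{Mono})} gives
$\Vert\bar z_k\Vert\le\Vert\bar x_k-r_k\bar y_k\Vert$. By the first inequality
and {\rm (\ref{Key})},
\[
\Vert\bar x_k-r_k\bar y_k\Vert^2
\le\Vert\bar x_k\Vert^2+r_k^2\Vert\bar y_k\Vert^2\le r_k^2\Vert s_0\Vert^2 .
\]
\end{remark}

\section{Applications}

The rates for the optimization problems in \cite[Section 5]{M} become explicit
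in the same way. Let $f,g\colon H\rightarrow(-\infty,\infty]$ be proper, lower
semicontinuous and convex, and consider
\begin{equation}
\label{Opt}
\mbox{minimize}~\frac12\Vert x-z\Vert^2+f(x)+g(x).
\end{equation}
The subdifferentials $\partial f$ and $\partial g$ are maximal monotone, and
their resolvents are the proximal mappings of $f$ and $g$; see \cite{BC}.

\begin{corollary}
\label{Cor}
Suppose that $z\in u+\partial f(u)+\partial g(u)$ for some $u\in H$. Then $u$
is the unique solution of {\rm (\ref{Opt})}. If $\{x_k\}$ is generated by
{\rm (\ref{Method})} and {\rm (\ref{Step})} with $A=\partial f$ and
$B=\partial g$, then $\Vert x_k/\beta+z-u\Vert$ is at most the right-hand side
of {\rm (\ref{Rate})}.
\end{corollary}
\begin{proof}
Adding the subgradient inequalities of $f$ and $g$ gives
$z-u\in\partial(f+g)(u)$. Hence $u$ minimizes the strictly convex objective of
(\ref{Opt}). The estimate is Theorem \ref{Main}.
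\end{proof}

\subsection{The sum of a strongly convex and a weakly convex function}

Let $\gamma>\omega>0$, and let $\tilde f$ and $\tilde g$ be proper and lower
semicontinuous functions for which
\[
f:=\frac{\tilde f-(\gamma/2)\Vert\cdot\Vert^2}{\gamma-\omega}
\qquad\mbox{and}\qquad
g:=\frac{\tilde g+(\omega/2)\Vert\cdot\Vert^2}{\gamma-\omega}
\]
are convex. For $z=0$ the objective of (\ref{Opt}) equals
$(\tilde f+\tilde g)/(\gamma-\omega)$. Therefore, if
$J_{\partial f+\partial g}(0)$ exists, Corollary \ref{Cor} shows that
$\{x_k/\beta\}$ converges to the minimizer of $\tilde f+\tilde g$ with the
bound (\ref{Rate}).

\subsection{Best approximation problems}

Let $f$ and $g$ be the indicator functions of closed convex sets $C$ and $D$
with $C\cap D\neq\emptyset$. Then $\partial f$ and $\partial g$ are the normal
cone operators $N_C$ and $N_D$, and the resolvents in $\Phi^A_r$ and $\Phi^B_r$
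are the metric projections onto $C$ and $D$. If $J_{N_C+N_D}(z)$ exists,
Corollary \ref{Cor} shows that $\{x_k/\beta+z\}$ converges to the projection of
$z$ onto $C\cap D$ with the bound (\ref{Rate}).

\section{Conclusion}

We have reproved the strong convergence and the $O(1/k)$ rate of the splitting
method of \cite{M}, assuming only that (\ref{Sum}) is solvable. The argument
consists of the two inequalities in (\ref{Key}) and a telescoping sum. It also
explains the rule (\ref{Step}): this is the choice for which the upper bound
supplied by $B$ coincides with the lower bound supplied by $A$.

\end{document}
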